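\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\s}{{\bf s}}
\newcommand{\hs}{\hat{\bf s}}
\newcommand{\rd}{{\bf r}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\lcrit}{\ell_{\rm crit}}
\newcommand{\lold}{\tilde\ell_{\rm crit}}
\newcommand{\lpack}{\ell_{\rm pack}}
\newcommand{\lstar}{\ell^{\star}}
\newcommand{\Mlow}{\underline{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{question}{Question}

\begin{document}

\title{How Much Do Approximate Repeats Matter for Genome Assembly under Adversarial Erasures?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shomorony, Courtade and Tse gave a read length that suffices to assemble a circular genome from one read per position, when an adversary makes up to $D$ erasures per read and per base. Their bound adds $D$ letters for every approximate copy of a repeat. In the same model, we replace the number of copies by a fractional packing number that depends on where the copies differ. The new bound is never larger than theirs. It is achieved in polynomial time if one block of the genome is far from all the others.

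Let $\lcrit$ be the noiseless critical length. When the interleaved repeats that determine $\lcrit$ are distinct and well separated, we raise the converse from $\lcrit+D$ to $\lcrit+2D$. We give two further conditions, each of which makes this the exact threshold, and one of which puts no limit on copy number. Finally, we study a random genome with a large family of nearly identical repeats, taking $D$ to be a fixed fraction of $\lcrit$ below one third. The new bound is then within a factor $1.08+o(1)$ of the true threshold, while the earlier one is too large by an unbounded factor.
\end{abstract}

\section{Introduction}

A shotgun sequencer reports many fragments of a genome, called reads, without their locations. An assembler must put them back together. Repeats make this difficult, and read errors add to the difficulty, because they can hide the few letters that tell two copies of a repeat apart. How much longer must noisy reads be than clean ones? Does the answer have to grow with the number of copies?

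For clean reads, one from each position, the relevant quantity is a critical length $\lcrit$ set by the interleaved repeats of the genome \cite{Ukkonen,Pevzner}. Bresler, Bresler and Tse \cite{BBT} showed that it also governs assembly from randomly located reads. Shomorony, Courtade and Tse \cite{SCT} then allowed an adversary $D$ erasures in each read and at each base. They proved that a sequence $\s$ is determined by its reads whenever the read length $L$ exceeds
\begin{equation}\label{eq:old}
\lold(\s,D)=\min_{k\ge\lcrit(\s)}\ k+D\cdot M_\s(D,k+1),
\end{equation}
where $M_\s(D,\ell)$ is the largest number of length-$\ell$ blocks of $\s$ in one Hamming ball of radius $D$. Their converse is $\lcrit+D$. The two are close for the bacterial genomes they examined. But a repeat with $m$ similar copies can contribute $mD$ to (\ref{eq:old}), and then the guarantee covers only erasure rates below $1/m$.

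Our main result is that $L$ need only exceed
\[
\lpack(\s,D)=\min_{k\ge\lcrit(\s)}\ k+D\cdot\Phi_\s(D,k+1),
\]
where $\Phi_\s\le M_\s$ for every sequence. The idea is that the adversary has one erasure budget per base. Copies that differ from a candidate word in the same place all draw on the same budget, so together they do no more harm than a single copy. The quantity $\Phi_\s$ measures this through a packing linear program. If $\s$ has one block that is far from all the others, the same program leads to a polynomial-time assembler. The argument in \cite{SCT} presupposes that a consistent assembly has been found, and gives no efficient way to find one.

The gain can be arbitrarily large. We consider a random genome with a growing number of copies of one element, whose divergence tends to zero, and take $D$ to be a fixed fraction of $\lcrit$ below one third. There $\lpack$ is asymptotically within $8\%$ of the true threshold, while $\lold/\lpack\to\infty$.

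We also prove a second sufficient condition in terms of $M_\s$ itself. If the copy number $M$ is measured on suitably shorter blocks, the coefficient of $D$ drops from $M$ to $1+M/2$, and this is optimal for every even $M\ge8$. In the other direction, we prove the converse $\lcrit+2D$ when the critical repeats are distinct and well separated. These results give the exact threshold for two classes of genomes.

The model, and the plan of first recovering a clean spectrum of shorter blocks, come from \cite{SCT}. That paper has a journal version \cite{SCTj}, which we were unable to consult, so our comparisons are with the statements in \cite{SCT}. Separating repeat copies by their distinguishing positions is an established idea in assembly \cite{KY,Tammi}. Lam, Khalak and Tse \cite{LKT} analyze it for random errors and a probabilistic genome. Our linear program is a version of fractional block sensitivity, and its dual is a version of fractional certificate complexity \cite{Aaronson,Tal}. Other work on noisy reads treats i.i.d.\ genomes, with random \cite{MRTM} or adversarial \cite{GMR} errors, or strings that may be encoded beforehand \cite{GM,MY}. Those results do not give a threshold for an arbitrary fixed genome.

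\section{Problem Setting}

We use the setting of \cite{SCT}. The genome $\s$ is a circular sequence over $\Sigma=\{a,c,g,t\}$ with length and minimum period $G$. Positions are taken modulo $G$, and cyclic shifts of a sequence are identified. The \emph{$\ell$-block} at $u$ is $\s_u^\ell=(s[u],\dots,s[u+\ell-1])$. Coordinates of words are numbered from $0$, and $d_H$ denotes Hamming distance.

\subsection{Reads and Spectra}

The \emph{$\ell$-spectrum} of $\s$ is the multiset of its $G$ blocks of length $\ell$. We write $n_\s(\x)$ for the number of positions at which a word $\x$ occurs. The assembler receives, in unknown order, $G$ reads, where $\rd_i$ is a noisy copy of $\s_i^L$.

\subsection{Erasures and Consistency}

Fix an integer $D\ge1$. The adversary replaces letters of the reads by the symbol $\varepsilon$, subject to two rules:
\begin{itemize}
\item[(a)] no read contains more than $D$ erasures;
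\item[(b)] no base of $\s$ is erased in more than $D$ of the reads covering it.
\end{itemize}
A partly erased word \emph{matches} $\x$ if it agrees with $\x$ wherever it is not erased. A circular sequence $\hs$ of length $G$ is \emph{consistent} with the reads if it could have produced them under (a) and (b). We call $L$ \emph{ambiguous} if some read set from $\s$ is also consistent with a sequence $\hs\ne\s$. Dropping the last letter of every read preserves consistency, so the ambiguous lengths form an initial interval. Let $\lstar(\s,D)$ be their supremum.

\begin{question}\label{q}
How does $\lstar(\s,D)$ depend on the repeats of $\s$?
\end{question}

For the algorithm we need a relaxation. Call $\hs$ \emph{fractionally consistent} with the reads if there is a doubly stochastic $G\times G$ matrix $P$ such that $P_{i,v}>0$ only when $\rd_i$ matches $\hs_v^L$, and
\begin{equation}\label{eq:frac}
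\sum_{j=0}^{L-1}\ \sum_{i:\,r_i[j]=\varepsilon}P_{i,p-j}\le D\qquad\text{for every position }p.
\end{equation}
Ordinary consistency is the case in which $P$ is a permutation matrix. Fractional consistency of a given $\hs$ can be decided by linear programming.

\section{The Noiseless Case and the Earlier Bound}

A \emph{repeat} of length $\ell$ is a pair of equal $\ell$-blocks whose preceding letters differ and whose following letters differ. Repeats starting at $a_1,a_2$ and at $b_1,b_2$ are \emph{interleaved} if $a_1<b_1\le a_2<b_2<a_1+G$. The length of such a pair is that of its shorter repeat. As in \cite{SCT}, $\lcrit(\s)$ is one more than the greatest length of an interleaved pair. We use two known results.

\begin{theorem}[\cite{Ukkonen,Pevzner}, in the form given in \cite{SCT}]\label{thm:ukk}
If $k\ge\lcrit(\s)$, then no other circular sequence has the $(k+1)$-spectrum of $\s$.
\end{theorem}

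\begin{theorem}[{\cite[Theorem 3]{SCT}}]\label{thm:sct}
If $L>k+D\cdot M_\s(D,k+1)$, then every consistent sequence has the $(k+1)$-spectrum of $\s$.
\end{theorem}

Here $M_\s(D,\ell)=\max_{\x\in\Sigma^\ell}B(\x)$, where $B(\x)$ is the number of positions $u$ with $d_H(\s_u^\ell,\x)\le D$. It is nonincreasing in $\ell$. The two theorems together give $\lstar\le\lold$.

It is remarked in \cite{SCT} that this definition of $\lcrit$ accounts for triple repeats. We need that fact in the following form.

\begin{lemma}\label{lem:triple}
If $k\ge\lcrit(\s)$, then no $k$-block occurs at three positions of $\s$.
\end{lemma}

\begin{proof}
Suppose one does. Move the three positions to the left together until their preceding letters are not all equal. This happens eventually because $G$ is the minimum period. One of the three letters now differs from both others. Call its position $t_2$, and label the others so that $t_1<t_2<t_3<t_1+G$. The pairs $(t_1,t_2)$ and $(t_2,t_3)$ start interleaved repeats of length at least $k$, so $\lcrit(\s)>k$.
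\end{proof}

\section{Main Results}

A \emph{near copy} of a word $\x\in\Sigma^\ell$ is a word $\y$ that occurs in $\s$ and satisfies $1\le d_H(\x,\y)\le D$. The \emph{packing number} of $\x$ is
\begin{equation}\label{eq:tau}
\tau(\x)=\max\Big\{\sum_{\y}\lambda_\y\ :\ \lambda\ge0,\ \sum_{\y:\,y[j]\ne x[j]}\lambda_\y\le1\ \text{ for all } j\Big\},
\end{equation}
where $\y$ ranges over the near copies of $\x$. Every $\lambda_\y$ is at most $1$, so $\tau(\x)\le B(\x)$. Weak duality gives a second estimate. Suppose nonnegative weights $w_j$ are placed on the coordinates, and every near copy differs from $\x$ on a set of weight at least $1$. Then
\begin{equation}\label{eq:dual}
\tau(\x)\le\textstyle\sum_j w_j .
\end{equation}
For example, say that $\x$ has a \emph{private letter} if there is a coordinate at which all its near copies differ from it. Then $\tau(\x)\le1$, however many near copies there are.

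Only a few words need to be examined. A \emph{turn} is a word obtained from a block of $\s$ by changing its last letter. A turn may or may not occur in $\s$, and there are at most $3G$ turns of each length. We also need one place in $\s$ from which to start. For this, put
\[
\Mlow_\s(D,\ell)=\min_u\ \max_{\x:\,d_H(\x,\s_u^\ell)\le D}B(\x).
\]
This is the copy number in the \emph{least} repetitive part of the genome. It equals $1$ if $\s$ has an \emph{isolated} $\ell$-block, meaning one at distance more than $2D$ from the blocks at all other positions. Define
\begin{align*}
\Phi_\s(D,\ell)&=\max\Big\{\Mlow_\s(D,\ell),\ \max_{\text{turns }\x\in\Sigma^\ell}\tau(\x)\Big\},\\
\lpack(\s,D)&=\min_{k\ge\lcrit(\s)}\ k+D\cdot\Phi_\s(D,k+1).
\end{align*}
Both terms in $\Phi_\s$ are at most $M_\s(D,\ell)$. Hence $\lpack(\s,D)\le\lold(\s,D)$ for all $\s$ and $D$, and our main theorem contains that of \cite{SCT}.

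\begin{theorem}\label{thm:main}
If $L>\lpack(\s,D)$, then $\s$ is the only sequence that is consistent, or even fractionally consistent, with the reads.
\end{theorem}

When $\s$ has an isolated $\ell$-block, $\Phi_\s(D,\ell)$ is found by solving at most $3G$ linear programs. In that case the assembly can also be carried out efficiently.

\begin{theorem}\label{thm:alg}
Suppose that $L>k+D\cdot\Phi_\s(D,k+1)$ for some $k\ge\lcrit(\s)$. Given only the reads and $D$, one can recover $\s$ in time $4^D\,{\rm poly}(G,L)$. If $\s$ has an isolated $(k+1)$-block, one can recover it in time ${\rm poly}(G,L)$.
\end{theorem}

The following form of Theorem~\ref{thm:main} is often the easiest to apply.

\begin{cor}\label{cor:sig}
Let $k\ge\lcrit(\s)$. Suppose that $\s$ has an isolated $(k+1)$-block and that $\tau(\z)\le t$ for every $k$-block $\z$ of $\s$. Then $\Phi_\s(D,k+1)\le1+t$, and so $\lstar(\s,D)\le\lpack(\s,D)\le k+(1+t)D$.
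\end{cor}

\begin{proof}
Take a turn $\z\beta$ and a feasible $\lambda$ for it in (\ref{eq:tau}). The near copies that begin with $\z$ all differ from $\z\beta$ in the last coordinate, so their total weight is at most $1$. Deleting the last letter from the others gives a feasible solution for $\z$. Hence $\tau(\z\beta)\le1+t$.
\end{proof}

Our second sufficient condition uses only the copy number of \cite{SCT}.

\begin{theorem}\label{thm:half}
Let $h\ge1$ and $M=M_\s(D,h)$. Put $\gamma=2$ if $M=3$, and $\gamma=1+M/2$ otherwise. Then
\[
\lstar(\s,D)\le\max\{h+MD,\ \lcrit(\s)+\gamma D\}.
\]
\end{theorem}

So if there are at most $M$ approximate copies already at length $\lcrit-(M-\gamma)D$, the penalty $MD$ in (\ref{eq:old}) falls to $\gamma D$.

Next we turn to converses. The bound $\lcrit+D$ in \cite{SCT} comes from erasing the same end of every read. The adversary does better by choosing the end separately for each read.

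\begin{theorem}\label{thm:conv}
Suppose that $\s$ has an interleaved pair of length $\ell$ whose two repeats are different words, and whose four starting positions are pairwise at circular distance at least $\ell+1+2D$. Then $\lstar(\s,D)\ge\ell+1+2D$.
\end{theorem}

Call $\s$ \emph{spread} if some pair of length $\lcrit(\s)-1$ satisfies these hypotheses. For two classes of spread sequences we can answer Question~\ref{q} exactly.

\begin{cor}\label{cor:exact}
Let $\s$ be spread, let $k=\lcrit(\s)$, and suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\s$ has an isolated $(k+1)$-block, and every $k$-block has a private letter;
\item[(ii)] $k>D$ and $M_\s(D,k-D)\le3$.
\end{itemize}
Then $\lstar(\s,D)=\lcrit(\s)+2D$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:conv} gives the lower bound. For the upper bound, use Corollary~\ref{cor:sig} with $t=1$ in case (i), and Theorem~\ref{thm:half} with $h=k-D$ in case (ii).
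\end{proof}

The coefficient $2$ is not correct for every sequence.

\begin{theorem}\label{thm:tight}
For every $D\ge1$ and $r\ge3$ there is a sequence $\s$ such that, with $k=\lcrit(\s)$,
\[
\lstar(\s,D)=k+(r+2)D,\qquad \Phi_\s(D,k+1)=M_\s(D,k+1)=r+2,\qquad M_\s(D,k-rD)=2r+2 .
\]
\end{theorem}

On these sequences Theorems~\ref{thm:main} and~\ref{thm:half} both hold with equality. In particular, $\gamma$ cannot be lowered for any even $M\ge8$. The bound (\ref{eq:old}) is attained as well. Thus, for copy numbers of five or more, its coefficient cannot be improved as a function of $M_\s(D,\lcrit+1)$ alone, and a different parameter is needed.

To compare $\lpack$ with $\lold$, consider the following \emph{repeat family model}. Draw a template uniformly from $\Sigma^R$. The genome is a circular concatenation of units of length $R$, of two types, in any fixed order.
\begin{itemize}
\item There are $m$ \emph{copies}, no two of them adjacent. Each letter of a copy is the template letter, except that independently with probability $\mu$ it mutates to a uniformly chosen different letter.
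\item The remaining units are \emph{background}. Their letters are independent and uniform.
\end{itemize}
Put $\kappa=(\ln m)/\mu$. We let $m\to\infty$ with $\mu\to0$, $R/\kappa\to\infty$, $R=m^{o(1)}$ and $G=m^{O(1)}$. One such choice is $\mu=1/\ln m$, $R=\lceil\ln^3m\rceil$ and $G=2mR$.

\begin{theorem}\label{thm:family}
Fix $0<\epsilon<1/4$. In the repeat family model, the following hold with probability tending to one. First, $|\lcrit(\s)-\kappa|\le\epsilon\kappa$. Second, for all $1\le D\le\kappa/3$,
\[
(1-\epsilon)\kappa+2D\ \le\ \lstar(\s,D)\ \le\ \lpack(\s,D)\ \le\ (1+\epsilon)\kappa+2.4D,
\]
and assembly takes polynomial time when $L$ exceeds the right-hand side. Third, $\lold(\s,D)\ge\kappa/\epsilon$ for all $D\ge\epsilon\kappa$.
\end{theorem}

Since $(\kappa+2.4D)/(\kappa+2D)\le1.08$ in this range, $\lpack$ is asymptotically within $8\%$ of the threshold. At $D=\lfloor\kappa/3\rfloor$, reads of length about $1.8\kappa$ suffice, which is an erasure rate above $18\%$. For the same $D$, the bound (\ref{eq:old}) asks for reads so long that the erasure rate tends to zero.

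\section{Spectrum Error Correction}\label{sec:ec}

This section proves Theorems~\ref{thm:main} and~\ref{thm:half}. Let $\hs$ be fractionally consistent with the reads, with matrix $P$. Fix $k<L$, and let $W=L-k$ be the number of reads that cover a given $(k+1)$-block. For a position $u$ of $\s$ and a position $v$ of $\hs$, set
\[
\theta(u,v)=\sum_{i=0}^{W-1}P_{u-i,\,v-i}.
\]
This is the weight of the reads that align $\s_u^{k+1}$ with $\hs_v^{k+1}$. A count of this kind also underlies the proof in \cite{SCT}. We will apply rule (b) to it one coordinate at a time, and in both sequences. Say that $(u,v)$ \emph{disagrees at} $j\in\{0,\dots,k\}$ if $s[u+j]\ne\hat s[v+j]$.

\begin{lemma}\label{lem:theta}
\begin{itemize}
\item[(i)] Every row and column of $\theta$ sums to $W$.
\item[(ii)] If $\theta(u,v)>0$, then $d_H(\s_u^{k+1},\hs_v^{k+1})\le D$.
\item[(iii)] For each $j$, in any one row or column, the pairs that disagree at $j$ have total weight at most $D$.
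\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:pack}
Let $\x\in\Sigma^{k+1}$. Then $W\le D\,\tau(\x)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\x$ occurs in $\hs$ but not in $\s$;
\item[(ii)] $\x$ occurs in $\s$ but not in $\hs$, and every $(k+1)$-block of $\hs$ occurs in $\s$.
\end{itemize}
\end{lemma}

The \emph{de Bruijn graph} of $\s$ has the distinct $k$-blocks as vertices. Its edges are the distinct $(k+1)$-blocks, each directed from its prefix to its suffix. The graph is strongly connected, and an edge is a turn exactly when another edge has the same tail. A \emph{circulation} is a real function on the edges whose inflow equals its outflow at every vertex.

\begin{lemma}\label{lem:flow}
Let $f$ be a circulation whose values sum to zero. If $f\le0$ on every edge that is a turn, then $f=0$.
\end{lemma}

The lemmas are proved at the end of the section.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
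Choose $k\ge\lcrit(\s)$ with $W>D\cdot\Phi_\s(D,k+1)$. In this proof, a block is a $(k+1)$-block.

\emph{Some block of $\hs$ occurs in $\s$.} Let $u$ attain the minimum in the definition of $\Mlow_\s(D,k+1)$. Choose $v$ with $\theta(u,v)>0$, and put $\x=\hs_v^{k+1}$. By Lemma~\ref{lem:theta}(ii), $\x$ is within distance $D$ of $\s_u^{k+1}$. Therefore $\tau(\x)\le B(\x)\le\Mlow_\s(D,k+1)<W/D$. By Lemma~\ref{lem:pack}(i), $\x$ occurs in $\s$.

\emph{Every block of $\hs$ occurs in $\s$.} Suppose that $\hs_v^{k+1}$ does, and write $\hs_{v+1}^{k+1}=\z\beta$. Then $\z$ occurs in $\s$, followed by some letter. If $\z\beta$ did not occur in $\s$, it would be a turn. We would then have $\tau(\z\beta)<W/D$, contradicting Lemma~\ref{lem:pack}(i). Induction around the circle proves the claim.

\emph{The multiplicities agree.} By the previous step, $f=n_\s-n_{\hs}$ is a circulation on the de Bruijn graph of $\s$, and its values sum to $G-G=0$. Let $\x$ be an edge that is a turn. Its prefix occurs at most twice in $\s$ by Lemma~\ref{lem:triple}, and it has a second continuation, so $n_\s(\x)=1$. Since $\tau(\x)<W/D$, Lemma~\ref{lem:pack}(ii) gives $n_{\hs}(\x)\ge1$. Hence $f(\x)\le0$, and Lemma~\ref{lem:flow} yields $f=0$.

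The two sequences have the same $(k+1)$-spectrum, so $\hs=\s$ by Theorem~\ref{thm:ukk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $L$ exceed the stated maximum, and let $\hs$ be consistent. By Theorem~\ref{thm:sct}, the $(h+1)$-spectra of $\s$ and $\hs$ agree. We show that, for $h+1\le k\le\lcrit(\s)$, agreement of the $k$-spectra implies agreement of the $(k+1)$-spectra. Theorem~\ref{thm:ukk} then finishes the proof. For each such $k$ we have $W=L-k>\gamma D$.

Suppose the step fails. Then for some $\z\in\Sigma^{k-1}$ the integer matrix
\[
\Delta(\alpha,\beta)=n_{\hs}(\alpha\z\beta)-n_\s(\alpha\z\beta),\qquad\alpha,\beta\in\Sigma,
\]
is nonzero. Its row and column sums vanish because the $k$-spectra agree. So it has at least two positive entries, and their sum $\delta$ is at least $2$. Call $\alpha\z\beta$ a \emph{surplus word} if $\Delta(\alpha,\beta)>0$. Let $p$ be the total number of occurrences of surplus words in $\s$. Let $V$ be the set of their $p+\delta$ positions in $\hs$.

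The columns of $\theta$ indexed by $V$ have total weight $(p+\delta)W$. By Lemma~\ref{lem:theta}(ii), all of it comes from the set $U$ of positions $u$ with $d_H(\s_{u+1}^{k-1},\z)\le D$. We have $|U|\le M$, since $k-1\ge h$. Put $n=n_\s(\z)$, and split $U$ into three parts.
\begin{itemize}
\item The $p$ positions that carry surplus words contribute at most $pW$.
\item At most $M-n$ positions have $\s_{u+1}^{k-1}\ne\z$. Each disagrees with all of $V$ at one fixed coordinate, so it contributes at most $D$.
\item Each of the other $n-p$ positions disagrees with every $v\in V$ at coordinate $0$ or $k$. By Lemma~\ref{lem:theta}(iii), these positions contribute at most $2D(n-p)$ when counted by rows, and at most $2D(p+\delta)$ when counted by columns. Averaging the two bounds gives $D(n+\delta)$.
\end{itemize}
Adding up, $\delta W\le D(M+\delta)$. Hence $W\le D(1+M/2)$, which is a contradiction unless $M=3$.

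Now let $M=3$. The negative entries of $\Delta$ sum to $-\delta\le-2$, so at least two positions of $U$ carry words $\alpha\z\beta$ with $\Delta(\alpha,\beta)<0$. At most one position of $U$ remains, and there are at least two surplus words. So some surplus word differs, in its first or last letter, from the block at every position of $U$. The column of an occurrence of that word has weight at most $2D$. This contradicts $W>2D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
Part (i) holds because $P$ is doubly stochastic. If $P_{u-i,v-i}>0$ and $(u,v)$ disagrees at $j$, then $r_{u-i}[i+j]=\varepsilon$. With rule (a), this proves (ii). It also shows that the weight in row $u$ that disagrees at $j$ is at most the number of erasures of the base $s[u+j]$, which is at most $D$ by rule (b). In column $v$, that weight is at most
\[
\sum_{i=0}^{W-1}\ \sum_{i':\,r_{i'}[i+j]=\varepsilon}P_{i',\,v-i},
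\]
and this is at most $D$ by (\ref{eq:frac}) with $p=v+j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
In case (i), fix $v$ with $\hs_v^{k+1}=\x$, and put $\lambda_\y=\frac1D\sum_{u:\,\s_u^{k+1}=\y}\theta(u,v)$. In case (ii), fix $u$ with $\s_u^{k+1}=\x$, and put $\lambda_\y=\frac1D\sum_{v:\,\hs_v^{k+1}=\y}\theta(u,v)$. In both cases, every $\y$ with $\lambda_\y>0$ occurs in $\s$ and differs from $\x$. By Lemma~\ref{lem:theta}(ii), it is a near copy of $\x$. Part (iii) of that lemma shows that $\lambda$ is feasible in (\ref{eq:tau}), and part (i) shows that its value is $W/D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Suppose that $f$ is positive on some edge. That edge is not a turn, so it is the only edge leaving its tail. Hence $f$ is positive on some edge entering that tail. Repeating this step backwards, we find a directed cycle on which $f>0$ and from which no other edge leaves. By strong connectivity, this cycle is the whole graph. Then the values of $f$ have positive sum, a contradiction. So $f\le0$ everywhere, and therefore $f=0$.
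\end{proof}

\section{An Efficient Assembler}

We now prove Theorem~\ref{thm:alg}. For a given $k$, a \emph{window} is a run of $k+1$ consecutive symbols in a read. Each of the $GW$ windows has an \emph{origin}, the position of $\s$ from which it was taken, which the assembler does not know. Say that $\x\in\Sigma^{k+1}$ \emph{passes} if there are nonnegative weights on the windows matching $\x$ such that
\begin{itemize}
\item the total weight is $W$, and
\item for each $j$, the windows erased at coordinate $j$ have weight at most $D$.
\end{itemize}
This test is a linear program that depends only on the reads.

A block $\s_u^{k+1}$ passes: give weight $1$ to the $W$ windows with origin $u$, and use rule (b). Conversely, suppose that $\x$ passes but does not occur in $\s$. A window matching $\x$ is erased wherever the block at its origin differs from $\x$. Group the weights by that block and divide by $D$. The result is feasible in (\ref{eq:tau}), so $W\le D\,\tau(\x)$. Thus, for the value of $k$ in the theorem, a turn passes if and only if it occurs in $\s$.

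The assembler runs the following steps for every $k<L$ and every word $\y\in\Sigma^{k+1}$ in a list of \emph{seeds}, described below.
\begin{enumerate}
\item Start with $E=\{\y\}$. Whenever a word of $E$ ends in $\z\in\Sigma^k$ and $\z\beta$ passes, add $\z\beta$ to $E$. Abandon the run if $|E|>G$.
\item Regard $E$ as the edge set of a de Bruijn graph. Solve the linear system for a circulation of total $G$ that equals $1$ on every edge sharing its tail with another edge. Abandon the run unless the solution is unique and consists of positive integers.
\item Use these integers as edge multiplicities, and spell a sequence $\hs$ along an Eulerian circuit.
\item If $\hs$ is fractionally consistent with the reads, output it and stop.
\end{enumerate}
By Theorem~\ref{thm:main}, any output equals $\s$.

Consider the run in which $k$ is as in the theorem and $\y$ is a block of $\s$. As long as $E$ contains only blocks of $\s$, each word tested in Step 1 is a block or a turn, so the test is correct. Step 1 therefore finds exactly the distinct $(k+1)$-blocks. By Lemma~\ref{lem:triple}, $n_\s$ solves the system in Step 2. By Lemma~\ref{lem:flow}, applied to the difference of two solutions, it is the only solution. Step 3 then gives $\s$ by Theorem~\ref{thm:ukk}, and Step 4 accepts it.

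It remains to list seeds that include a block of $\s$. In general, take any one window and list its at most $4^D$ completions.

If $\s_u^{k+1}$ is isolated, a polynomial list is enough. For each window $\omega$, collect all windows that agree with $\omega$ wherever neither is erased, and overlay them. List the result if it is a complete word with no conflict. When $\omega$ has origin $u$, each collected window comes from a block within distance $2D$ of $\s_u^{k+1}$, and so has origin $u$. All $W$ windows with that origin are collected. Since $W>D$, every coordinate is visible in one of them, and the overlay is $\s_u^{k+1}$. Each run takes polynomial time, which completes the proof. \hfill$\square$

\section{Ambiguous Read Sets}

Both constructions in this section use the transposition of \cite{Ukkonen}, which exchanges the two segments lying between interleaved repeats.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
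Let $L=\ell+1+2D$. Cut $\s$ immediately before each of the four starting positions, so that $\s=X_1X_2X_3X_4$ with every $|X_i|\ge L$. The pieces $X_1$ and $X_3$ have the same first $\ell$ letters, and so do $X_2$ and $X_4$. Put $\hs=X_1X_4X_3X_2$. Each piece is then followed by the same $\ell$ letters in $\hs$ as in $\s$.

A read that lies inside a piece is left intact and moves with that piece. Every other read crosses exactly one cut, with some number $t\in\{1,\dots,L-1\}$ of its letters to the left of the cut.
\begin{itemize}
\item If $t\le D$, erase its first $t$ letters and move it with the piece on its right.
\item If $t>D$, erase everything after its first $t+\ell$ letters and move it with the piece on its left. At most $L-\ell-t\le D$ letters are erased, and none are erased if $t>2D$.
\end{itemize}
Every junction of $\hs$ receives one matching read for each $t$, and rule (a) holds.

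We check rule (b) in either sequence. In any piece, erasures of the first kind come from $D$ reads and lie in the last $D$ letters. Erasures of the second kind come from $D$ reads and lie in the first $L-D-1$ letters. These ranges are disjoint, so (b) holds for both $\s$ and $\hs$.

It remains to show that $\hs\ne\s$. Let $\z$ be a repeat of length $\ell$ in the pair. It occurs as $\alpha\z\beta$ and $\alpha'\z\beta'$, with $\alpha\ne\alpha'$ and $\beta\ne\beta'$. The only $(\ell+2)$-blocks that the rearrangement can change are the four with exactly one letter to the left of a cut. Two of them become $\alpha\z\beta'$ and $\alpha'\z\beta$. If the other repeat is longer than $\ell$, the remaining two are unchanged. Otherwise their interior is a word different from $\z$. In both cases $n_{\hs}(\alpha\z\beta)<n_\s(\alpha\z\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
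\emph{Construction.} Let $N$ be large compared with $r$ and $D$, and put
\[
h=2N+1,\qquad k=h+rD,\qquad W=(r+2)D,\qquad L=k+W .
\]
Identify $0$ and $1$ with two letters of $\Sigma$. Draw independent uniform words $Z_1,Z_4$ of length $W-1$ and $Z_2,Z_3$ of length $N$. For $e=(e_0,\dots,e_{r+1})\in\{0,1\}^{r+2}$, let
\[
Y(e)=Z_1\;e_0\;Z_2\;e_1^De_2^D\cdots e_r^D\;Z_3\;e_{r+1}\;Z_4 ,
\]
where $e_j^D$ is a run of $D$ equal letters. We call the letter or run that holds $e_j$ the $j$th \emph{field}. We call $(e_1,\dots,e_r)$ the \emph{middle} of $e$, and $e_0,e_{r+1}$ its \emph{ends}. The segment from one end to the other, inclusive, has length $k+1$.

Each middle belongs to two vectors of even weight, which differ in both ends. Pair up the $2^r$ middles. For each pair $\{g,g'\}$, list its four even vectors with middles in the order $g,g',g,g'$. Form $\s$ by writing the words $Y(e)$ in this order, each followed by a fresh uniform spacer of length $L$.

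For large $N$, the random letters can be chosen so that the following holds.
\begin{quote}
$(*)$ If two $h$-blocks at different positions are within distance $2D$, then they have the same offset relative to two words $Y(e)$, and they contain all the middle fields of those words.
\end{quote}
To see this, take a pair of positions for which the conclusion fails. At least $N-O(1)$ of their coordinates compare two different random letters. If the offsets are not the same, this is true of all coordinates outside the fields. If the offsets are the same but part of a middle field is missed, each block has at least $N-O(1)$ spacer letters. Each random letter takes part in at most two comparisons, so a third of the comparisons can be chosen independent. The distance is therefore at most $2D$ with probability $e^{-\Omega(N)}$. There are only $O(N^2)$ pairs, so a union bound gives $(*)$.

\emph{Parameters.} By $(*)$, the repeats of length at least $h$ are exactly the segments strictly between the ends of two words with the same middle. They have length $k-1$, and those for $g$ and $g'$ are interleaved. So $\lcrit(\s)=k$.

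Now take two or more blocks, of length $h$ or $k+1$, in one ball of radius $D$. By $(*)$ they have a common offset, and their middles are pairwise at distance at most $2$. By Kleitman's theorem \cite{Kleitman}, a subset of $\{0,1\}^r$ of diameter at most $2$ has at most $r+1$ elements when $r\ge3$. Hence $M_\s(D,h)\le2r+2$. Equality holds for the ball around an $h$-block that contains the middle fields and neither end.

Blocks of length $k+1$ that contain the middle fields also contain an end. Suppose a middle is represented twice in the ball. Then one of its two blocks differs in an end from any given third block, so this middle is at distance $1$ from every other middle in the ball. If two middles are represented twice, there is no third middle, because the cube has no triangles. The ball then holds four blocks. Otherwise it holds at most $r+2$. Thus $\Phi_\s(D,k+1)\le M_\s(D,k+1)\le r+2$.

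\emph{Ambiguity.} Cut every $Y(e)$ just after $e_0$. In each group of four consecutive cuts, exchange the piece between the first two with the piece between the last two. The resulting sequence $\hs$ contains $Y(e)$ once for every $e$ of odd weight. By $(*)$ these words do not occur in $\s$, so $\hs\ne\s$.

A read that crosses no cut moves with its piece. A read that crosses a cut but stops before $e_{r+1}$ moves with the piece on its left. None of these reads needs an erasure.

The remaining reads cover both ends of some $Y(e)$. There are $W$ of them for each $e$, and they lie inside $Y(e)$. Divide their offsets into classes $0,\dots,r+1$ of size $D$, in the same way for every $e$. In a read of class $j$, erase field $j$. Place that read at the same offset in $Y(e')$, where $e'$ is $e$ with bit $j$ flipped. Each odd word receives one matching read at every offset. Each read has at most $D$ erasures, and in both sequences field $j$ is erased only by the $D$ reads of class $j$.

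So $L=k+(r+2)D$ is ambiguous. By Theorem~\ref{thm:main},
\[
k+(r+2)D\le\lstar(\s,D)\le k+D\cdot\Phi_\s(D,k+1)\le k+D\cdot M_\s(D,k+1)\le k+(r+2)D ,
\]
and equality holds throughout.
\end{proof}

\section{Large Repeat Families}

This section proves Theorem~\ref{thm:family}. Put $\delta=\epsilon/3$, $k_1=\lceil(1+\delta)\kappa\rceil$ and $k=\lceil(1+2\delta)\kappa\rceil$. For large $m$ we have $k\le(1+\epsilon)\kappa$.

\begin{lemma}\label{lem:rand}
There is a constant $\eta>0$ such that, with $q=\lceil\eta\ln m\rceil$, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] Let $\delta\kappa\le b\le R$ and $u\ne u'$. If $u\not\equiv u'\pmod R$, or if $\s_u^b$ lies entirely in the background, then $d_H(\s_u^b,\s_{u'}^b)\ge0.72\,b$.
\item[(ii)] Every $k_1$-block inside a copy has at least $q$ mutations. At the offsets of its first $q$ mutations, every other copy agrees with it fewer than $q/4$ times.
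\end{itemize}
\end{lemma}

\begin{proof}
(i) The residue classes modulo $R$ hold mutually independent families of letters, and each letter is uniform. So each of the $b$ comparisons is a mismatch with probability $3/4$. If $u\equiv u'$, the comparisons are independent. Otherwise each class takes part in at most two of them, and they can be split into three groups with independence inside each group. By Hoeffding's inequality, a group falls more than $0.01b$ below its mean with probability $e^{-\Omega(b)}$. Since $\kappa/\ln G\to\infty$, a union bound over $u$, $u'$ and $b$ proves (i).

(ii) The number $X$ of mutations in the block is binomial with mean at least $(1+\delta)\ln m$. For any $\xi>0$,
\[
\Pr(X\le q-1)\le\exp\big\{\xi\eta\ln m-(1-e^{-\xi})(1+\delta)\ln m\big\}.
\]
Choosing $\xi$ large and then $\eta$ small makes this at most $m^{-1-\delta/2}$. There are at most $mR=m^{1+o(1)}$ such blocks. Given the template and the block, another copy shares each mutation independently with probability $\mu/3$. So it shares at least $q/4$ of the first $q$ with probability at most $2^q\mu^{q/4}=m^{-\omega(1)}$. A union bound proves (ii).
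\end{proof}

Assume from now on that these events hold, and let $1\le D\le\kappa/3$.

\emph{Upper bound.} Let $\z$ be a $k$-block. Copies are not adjacent and $k\le R$, so $\z$ meets at most one copy, and its background letters form an interval. Let $b$ be the length of this interval.

Suppose that $b\ge\delta\kappa$. Give each background coordinate the weight $1/(0.72b)$. By Lemma~\ref{lem:rand}(i), the block at any other position differs from $\z$ on a set of weight at least $1$. The total weight is below $1.4$.

Suppose instead that $b<\delta\kappa$. Then $\z$ contains a $k_1$-block inside a copy. Give weight $4/(3q)$ to each of the first $q$ mutations of this block, for a total of $4/3$. Consider a $k$-block at another position that is within distance $D$ of $\z$. Since $D<0.72k_1$, Lemma~\ref{lem:rand}(i) forces its corresponding part to lie at the same offset in another copy. By Lemma~\ref{lem:rand}(ii), it differs from $\z$ on a set of weight at least $1$.

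In both cases $\z$ occurs only once, and $\tau(\z)\le1.4$ by (\ref{eq:dual}). In particular, $\lcrit(\s)\le k$. Every background $(k+1)$-block is isolated, because $2D\le2\kappa/3<0.72(k+1)$. Corollary~\ref{cor:sig} gives $\lpack(\s,D)\le k+2.4D$, and Theorem~\ref{thm:alg} gives the running time.

\emph{Lower bound.} Let $I$ and $J$ be the intervals of length $\lceil(1-\epsilon)\kappa\rceil$ that start at offsets $\lfloor R/3\rfloor$ and $\lfloor2R/3\rfloor$ of the template. A copy has no mutation in $I$ with probability $m^{-1+\epsilon+o(1)}$, and the same is true of $J$. Divide the copies into four consecutive quarters. With probability tending to one, the first and third quarters each contain a copy with no mutation in $I$, and the second and fourth each contain a copy with no mutation in $J$.

Extending these two matches gives interleaved repeats with lengths between $(1-\epsilon)\kappa$ and $k-1$. Hence $\lcrit(\s)\ge(1-\epsilon)\kappa$. Since $k=o(R)$, the two repeats start at different offsets, so by Lemma~\ref{lem:rand}(i) they are different words. Their four starting positions lie in different copies, and are therefore at least $R\ge k+2D$ apart. Theorem~\ref{thm:conv} gives $\lstar(\s,D)\ge(1-\epsilon)\kappa+2D$.

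\emph{The earlier bound.} Let $H=\lceil\kappa/\epsilon\rceil$, which is at most $R$ for large $m$. The first $H$ letters of a copy contain $\mu H=o(\kappa)$ mutations on average. By Markov's inequality, with probability tending to one, at least $m/2$ copies have at most $\epsilon\kappa$ mutations there. Then $M_\s(D,\ell)\ge m/2$ for all $\ell\le H$ and all $D\ge\epsilon\kappa$. So (\ref{eq:old}) gives $\lold(\s,D)\ge\min\{H,Dm/2\}\ge\kappa/\epsilon$. \hfill$\square$

\section{Concluding Remarks}

Under adversarial erasures, a large copy number does not by itself force long reads. If the genome has an isolated block, and a few letters distinguish each block from its near copies, then the penalty is a small multiple of $D$. The sequences in Theorem~\ref{thm:tight} are harder because their copies realize all combinations of a set of variants, so a copy cannot be identified from a few letters.

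We have not evaluated $\lpack$ on real genomes. For two of the five genomes tabulated in \cite{SCT}, \emph{R.~sphaeroides} and \emph{A.~ferrooxidans}, the heuristic estimate of $\lold$ already equals $\lcrit+2D$. If those estimates are correct and the genomes are spread, Theorem~\ref{thm:conv} shows that they are the exact thresholds.

Question~\ref{q} remains open for general sequences. It is also open in the repeat family model, where we leave a gap between the coefficients $2$ and $2.4$. Our proofs use erasures and one read per position. Extending the packing bound to substitution errors and to randomly located reads is a natural next step.

\end{document}
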